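# The height of an intersection under the graph Laplacian: A gap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near an intersection of data manifolds, the graph Laplacian of a linear function develops a peak. We ask how high this peak is when any number of manifolds meet. In natural units, the possible heights are exactly $\{0,1\}\cup[\sqrt2,\infty)$. The height is $0$ at regular points, $1$ at all double points, tangential ones included, and at least $\sqrt2$ at all points of higher multiplicity. For $m$ manifolds of dimension $d$, the least height is of order $m/\sqrt{\min(m,d)}$, and we find the sharp constant for $m\gg d\gg1$. No lower bound depends on the angles or on the ambient dimension. We use these results to obtain a test that is consistent against every such intersection.

## 1. Introduction

A dataset with several classes is often modelled as a sample from a union $\Omega=\bigcup_i\Omega_i$ of $d$-dimensional manifolds in $\mathbb R^N$, which we call *sheets*. Where sheets meet, the classes cannot be told apart, so one would like to find these places from the sample.

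Andersson and Avelin [1] do this with the graph Laplacian $L_{n,t}$ of bandwidth $t$. They apply it to a linear function $f_v(x)=v\cdot x$, tune the unit vector $v$, and report a singularity when the maximum of $|L_{n,t}f_v|$ over nearby samples is large. This paper is about the population value of that maximum.

### 1.1. Motivation

By the formulas of [1], each sheet contributes a signal of the form $ye^{-y^2}$, and the contributions add. They are vectors, however, and they point in different directions. A data point between two sheets is pulled both ways. This raises a question: *can intersecting sheets hide one another, and which intersection is hardest to see?*

Near a crossing of two flat sheets with density $p$, the peak equals
$$U_t=p(\pi t)^{d/2}\sqrt{t/(2e)}.$$
The angle affects only where the peak is attained. We therefore measure all peaks in the unit $U_t$, and call their limit as $t\to0$ the *height*.

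### 1.2. Overview of results

Suppose that $m$ sheets pass through a point. Section 4.1 treats flat sheets.

- Theorem 1 shows that the height is at least $\sqrt2$ whenever $m\ge3$. Equality holds only for three mutually perpendicular sheets.
- Theorem 2 determines the least height for all $m$ and $d$, up to an absolute factor. As $m\to\infty$ and then $d\to\infty$, it is asymptotic to $\sqrt{4e/27}\;m/\sqrt d$.

Sections 4.2 and 4.3 weaken the assumptions.

- Theorem 3 extends the lower bounds to $C^1$ sheets, with no transversality assumption.
- Theorem 4 allows arbitrary positive continuous densities on curves and hypersurfaces. For the random walk Laplacian, no intersection is fainter than a double point with equal densities.

Section 5 gives the test. Section 6 contains the extremal examples, and shows that the sequence of least heights $0,1,\sqrt2$ does not continue with $\sqrt3$. The theorems are proved in the appendices.

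## 2. Earlier work

On a smooth manifold, the rescaled graph Laplacian converges to the Laplace–Beltrami operator [2]. Belkin, Que, Wang and Zhou [3] found its asymptotics near boundaries, edges and clean intersections of two manifolds, including the profile $ye^{-y^2}$. Andersson and Avelin [1] made the errors explicit and bounded the power of their test against two flat sheets at a positive angle. The value $U_t$ is implicit in both papers. Both note that their formulas extend to more sheets, but neither bounds the resulting sum from below. Later work treats corners and cusps [4] and isolated singularities [5] of a single manifold.

The graph Laplacian of the coordinate functions measures the displacement of a local centre of mass. Measures for which this displacement vanishes were studied by Mattila and Preiss [6]. Jaye, Nazarov and Tolsa [7] used it to control the distance of a measure from a plane, with constants that depend on the ambient dimension. That distance tends to zero with the angles between the sheets, whereas our lower bounds do not.

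We use standard facts about principal angles [8]. The choice of signs in Appendix B.3 is Bang's, from his solution of the plank problem [9].

## 3. Basic mathematical objects and theory

### 3.1. Conditions on manifolds

The sheets are finitely many compact $d$-dimensional $C^1$ submanifolds of $\mathbb R^N$, where $1\le d<N$. They may have boundaries. Any two of them meet in a set of zero $d$-volume. Except in Theorem 4, the probability density on $\Omega$ is a constant $p$.

Fix a point $x_0\in\Omega$ that lies on no boundary. Let $\Omega_1,\dots,\Omega_m$ be the sheets through $x_0$, and let $V_1,\dots,V_m$ be their tangent spaces there. A radius $R$ is *admissible* if the closed ball $\overline B_{2R}(x_0)$ meets no boundary and no other sheet.

### 3.2. Graph Laplacian

Let $K_t(x,y)=e^{-|x-y|^2/t}$ and $r=\sqrt{t/2}$. For independent samples $X_1,\dots,X_n$, put
$$D_{n,t}(x)=\frac1n\sum_kK_t(x,X_k),\qquad \vec L_{n,t}(x)=\frac1n\sum_kK_t(x,X_k)(x-X_k).$$
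Their expectations are $D_t(x)$ and $\vec L_t(x)$. The graph Laplacian acts on linear functions by $L_{n,t}f_v=v\cdot\vec L_{n,t}$, so the best direction $v$ gives the value $|\vec L_{n,t}|$.

### 3.3. The height of a point

Define
$$h_t(R)=U_t^{-1}\sup_{x\in\Omega\cap B_R(x_0)}|\vec L_t(x)|.$$
The *lower* and *upper heights* of $x_0$ are
$$\underline h=\lim_{R\to0}\liminf_{t\to0}h_t(R),\qquad \overline h=\lim_{R\to0}\limsup_{t\to0}h_t(R).$$

## 4. Main results

**General structure of results.** We first solve an extremal problem for linear subspaces and then transfer the solution to manifolds.

An *arrangement* is a list $\mathcal V=(V_1,\dots,V_m)$ of $d$-dimensional subspaces that are not all equal. Repetitions are allowed, since sheets may be tangent. Let $P_j$ be the orthogonal projection onto $V_j$, and let $Q_j=I-P_j$. Put
$$\phi(w)=w\,e^{(1-|w|^2)/2},\qquad F(x)=\sum_{j=1}^m\phi(Q_jx),\qquad H(\mathcal V)=\sup_{x\in V_1\cup\dots\cup V_m}|F(x)|.$$
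Note that $|\phi(w)|\le1$, with equality exactly when $|w|=1$.

### 4.1. Flat manifolds

**Theorem 1 (Gap).** *If $m=2$, then $H(\mathcal V)=1$. If $m\ge3$, then $H(\mathcal V)\ge\sqrt2$. Equality holds if and only if $m=3$ and there are mutually orthogonal subspaces $E_0,\dots,E_3$ with $V_j=\bigoplus_{k\ne j}E_k$ for $j=1,2,3$.*

The extremal case is modelled on the three coordinate planes of $\mathbb R^3$. The next theorem describes what happens as more sheets are added.

**Theorem 2 (Many sheets).** *Every arrangement satisfies*
$$\max\left\{\frac{m}{2+\sqrt{27d/(4e)}},\ \frac{m}{2+\sqrt{12(m-1)/e}}\right\}\le H(\mathcal V)\le m-1.$$
*If $d=1$, then $H(\mathcal V)\ge m/2$.*

*Let $H^*(m,d)$ be the infimum of $H$ over arrangements in all ambient dimensions. Then $H^*(m,d)$ is comparable to $m/\sqrt{\min(m,d)}$, with absolute constants. Moreover,*
$$\lim_{d\to\infty}\liminf_{m\to\infty}\frac{\sqrt d\,H^*(m,d)}{m}=\lim_{d\to\infty}\limsup_{m\to\infty}\frac{\sqrt d\,H^*(m,d)}{m}=\sqrt{\frac{4e}{27}}.$$

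### 4.2. General manifolds

**Theorem 3.** *Under the conditions of Section 3.1,*
$$\overline h\le\max_i\max_{|v|=1}\sum_{j\ne i}|Q_jv|\le m-1.\tag{1}$$
*If the tangent spaces are not all equal, then $\underline h\ge H(\mathcal V)$, and both heights equal $H(\mathcal V)$ when the sheets are flat. If the tangent spaces are all equal and $m\ge2$, then $\underline h\ge m/2$.*

*Consequently, the lower bounds of Theorem 2 hold for $\underline h$ whenever $m\ge2$, and*
$$\overline h=0\ \text{ if } m=1,\qquad \underline h=\overline h=1\ \text{ if } m=2,\qquad \underline h\ge\sqrt2\ \text{ if } m\ge3.$$

**Remark.** It is observed in [1] that tangent sheets look like a single manifold to the Laplacian. This is true within distance $O(\sqrt t)$ of $x_0$. By Theorem 3, the peak moves farther out and keeps its full height. For the horizontal axis and the parabola $y=x^2$, it lies near $|x|=(t/2)^{1/4}$.

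### 4.3. Manifolds with non-uniform density

When the density varies, it is natural to divide by the degree. This gives the random walk Laplacian $\vec L_t/D_t$. Put
$$k_t(R)=\sup_{x\in\Omega\cap B_R(x_0)}\frac{|\vec L_t(x)|}{r\,D_t(x)},\qquad \kappa=\max_{s>0}\frac{s}{1+e^{s^2/2}}\approx0.393.$$

**Theorem 4.** *Let each sheet carry a positive continuous density $p_j$, and let $R$ be admissible. If $m=1$, then $k_t(R)\to0$ as $t\to0$. If $m\ge2$ and $d\in\{1,N-1\}$, then*
$$\liminf_{t\to0}k_t(R)\ge\kappa.$$
*For two sheets with the same constant density, $k_t(R)\to\kappa$.*

## 5. Hypothesis test for intersections

Fix an admissible $R$ and consider the null hypothesis $m=1$. We normalize the statistic of [1] by the smallest degree:
$$T_n=\sqrt{\frac{2e}{t}}\;\frac{\max_{X_k\in B_R(x_0)}|\vec L_{n,t}(X_k)|}{\min_{X_k\in B_R(x_0)}D_{n,t}(X_k)}.$$
This expression involves neither $p$ nor $d$.

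**Theorem 5.** *Let $t=t_n\to0$ with $nt^{d/2}/\log n\to\infty$. Then, almost surely,*
$$\underline h\le\liminf_nT_n\le\limsup_nT_n\le m-1.$$
*Hence, for all large $n$, we have $T_n<1/2$ if $m=1$, $1/2<T_n<6/5$ if $m=2$, and $T_n>6/5$ if $m\ge3$.*

One fixed threshold thus gives level tending to zero and power tending to one against every intersection allowed in Section 3.1. A second threshold separates double points from points of higher multiplicity.

## 6. Examples

### 6.1. Transversal sheets

Suppose that the normal spaces $V_j^\perp$ are linearly independent. For $x\in V_i$, the vectors $Q_jx\in V_j^\perp$ with $j\ne i$ can then be prescribed freely. So $H(\mathcal V)$ equals the middle term of (1), and by Theorem 3 so do both heights.

For hypersurfaces whose unit normals have pairwise inner product $\rho\in[0,1)$, this gives
$$\underline h=\overline h=\sqrt{(m-1)\bigl(1+(m-2)\rho\bigr)}.$$
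For $m\ge3$ these values fill $[\sqrt{m-1},m-1)$. The set of all heights is therefore exactly $\{0,1\}\cup[\sqrt2,\infty)$.

### 6.2. Bundles

Distribute $m$ tangent spaces as evenly as possible among the coordinate hyperplanes of $\mathbb R^{d+1}$, with multiplicities $q_0,\dots,q_d$. Both $H(\mathcal V)$ and the middle term of (1) are at most
$$\Bigl(\sum_kq_k^2\Bigr)^{1/2}\le\sqrt{m\lceil m/(d+1)\rceil}\le\frac{\sqrt2\,m}{\sqrt{\min(m,d)}}.$$
For $d=1$ and even $m$, this arrangement has $H=m/2$.

### 6.3. Four planes

Take the planes through the origin of $\mathbb R^3$ parallel to the faces of a regular tetrahedron. We show that $H<\sqrt3$, so they are fainter than any four transversal sheets.

The unit normals sum to zero and have pairwise inner product $-1/3$. For a point of one plane, the signed distances to the others are $(a,b,-a-b)$ with $a,b\ge0$, up to order and a common sign. Put $A=\phi(a)$, $B=\phi(b)$ and $C=\phi(a+b)$, where we may assume $A\le B$. Then
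$$|F|^2=A^2+B^2+\tfrac53C^2-\tfrac23(C-A)(C-B)\le A^2+B^2+\tfrac53C^2+\tfrac16(1-A)^2.$$

If $A\le1/2$, this is at most $71/24$. Otherwise put $y=a+b$. Since $\phi(s)^2\le\sqrt{e/2}\,s$ for $s\ge0$,
$$|F|^2-\tfrac1{24}\le\min\{2,\sqrt{e/2}\,y\}+\tfrac53y^2e^{1-y^2}.$$
The right side is at most $2.84$ on $[0,1]$. It is concave on $[1,1.5]$, where its tangent at $1.2$ bounds it by $2.955$. As its last term decreases for $y\ge1$, it is at most $2.94$ on $[1.5,1.6]$ and at most $2.9$ beyond. Hence $H^2<2.997$.

## 7. Final remarks

Intersecting sheets cannot hide one another. The double points studied in [1] are the faintest intersections, and all others are higher by a factor of at least $\sqrt2$.

Our statements for manifolds are asymptotic, and how small $t$ must be depends on the geometry. They do not cover boundary points. We have not found the exact value of $H^*(m,d)$ for $m\ge4$ and $d\ge2$, and we do not know whether the lower bound of Theorem 4 holds for $1<d<N-1$.

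## Appendix A. Preliminaries on subspaces

### A.1. Principal angles

Let $\sigma_{ij}$ and $c_{ij}$ be the sine and cosine of the largest principal angle between $V_i$ and $V_j$. Since the dimensions agree, we have [8]
$$\sigma_{ij}=\|P_i-P_j\|=\|Q_jP_i\|=\|P_jQ_i\|.$$
In particular, a unit vector $\nu\perp V_i$ satisfies $|P_j\nu|\le\sigma_{ij}$ and $|Q_j\nu|\ge c_{ij}$.

Throughout, $x_j$ denotes a unit vector of $V_1$ that maximizes $|Q_jx|$. It is a top eigenvector of $P_1Q_jP_1$, so
$$|Q_jx|\ge\sigma_{1j}|x\cdot x_j|\qquad\text{for all }x\in V_1.\tag{2}$$

### A.2. Directions without cancellation

We test $F$ in directions where every sheet contributes with the same sign. The first is the radial direction. For $x\in\bigcup_jV_j$,
$$H|x|\ge x\cdot F(x)=\sum_j|Q_jx|^2e^{(1-|Q_jx|^2)/2}.\tag{3}$$

This is useful when the angles are large. For small angles we use a *widest pair*. Label the subspaces so that $\sigma=\sigma_{12}$ is the largest of all $\sigma_{ij}$, and write $c=c_{12}$. Choose unit principal vectors $u_1\in V_1$ and $u_2\in V_2$ with $P_2u_1=cu_2$ and $P_1u_2=cu_1$. Then
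$$\nu_1=(u_2-cu_1)/\sigma,\qquad \nu_2=(u_1-cu_2)/\sigma$$
are unit vectors with $\nu_i\perp V_i$ and $\nu_1\cdot\nu_2=-c$. Define
$$a_j=\frac{\nu_2\cdot Q_ju_1}{\sigma},\quad a_j'=\frac{\nu_1\cdot Q_ju_2}{\sigma},\quad b_j=\frac{|Q_ju_1|}{\sigma},\quad b_j'=\frac{|Q_ju_2|}{\sigma},\quad \tau_j=a_j+a_j'.$$

**Lemma A.1.** *For every $j$ we have $a_j,a_j'\ge0$ and $b_j,b_j'\le1$, and*
$$\tau_j\ge c_{1j}^2+\sigma^2b_j^2,\qquad \tau_j\ge c_{2j}^2+\sigma^2b_j'^2,\qquad \tau_j\ge\frac{c_{1j}^2+c_{2j}^2}{1+c}.\tag{4}$$
*Also $\tau_1=\tau_2=1$. If $d=1$, then $\tau_j\ge1$ for all $j$.*

*Proof.* Maximality of $\sigma$ gives $b_j,b_j'\le1$. It also gives
$$\sigma a_j=\nu_2\cdot u_1-P_j\nu_2\cdot u_1\ge\sigma-\sigma_{2j}\ge0,$$
and likewise $a_j'\ge0$.

Let $\Pi$ be the projection onto the plane spanned by $u_1$ and $u_2$. In this plane, $(\nu_2/\sigma,\nu_1/\sigma)$ is the basis dual to $(u_1,u_2)$. Hence $\tau_j=\operatorname{tr}(Q_j\Pi)$. Each pair $(u_i,\nu_i)$ is an orthonormal basis of the plane, so
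$$\tau_j=|Q_ju_i|^2+|Q_j\nu_i|^2,\qquad i=1,2.$$
This gives $\tau_1=\tau_2=1$ and the first two inequalities of (4). The third follows from $\nu_1\nu_1^T+\nu_2\nu_2^T\preceq(1+c)\Pi$. If $d=1$, then $\tau_j=2-\operatorname{tr}(P_j\Pi)\ge1$. ∎

Adding $\nu_2\cdot F(u_1/\sigma)$ and $\nu_1\cdot F(u_2/\sigma)$, we obtain
$$2H\ge\sum_j\beta_j,\qquad \beta_j:=a_je^{(1-b_j^2)/2}+a_j'e^{(1-b_j'^2)/2}\ge\tau_j.\tag{5}$$

### A.3. An inequality for three numbers

**Lemma A.2.** *Any three positive numbers $z_j$ satisfy*
$$\Bigl(\sum z_j^2\Bigr)^3\ge2.99\,(\min z_j)\Bigl(\sum z_j\Bigr)\Bigl(\sum z_j^4\Bigr).$$

*Proof.* By homogeneity, let the numbers be $1\le a\le b$. If $b\ge4a$, then
$$\sum z_j^2-3\sum z_j\ge17a^2-15a-2\ge0,$$
and the claim follows from $(\sum z_j^2)^2\ge\sum z_j^4$.

If $b<4a$, decrease $a$ and increase $b$, keeping $a^2+b^2$ fixed, until $a=1$ or $b=4a$. The left side is unchanged and $q=ab$ decreases. The logarithmic derivative of the right side with respect to $q$ is
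$$\frac1{(a+b)(1+a+b)}-\frac{4ab}{1+a^4+b^4}.$$
It is negative, because $4ab(a+b)^2\ge1+a^4+b^4$ when $b\le4a$. So the right side increases, and it remains to treat $a=1$. In that case
$$(2+b^2)^3-3(2+b)(2+b^4)=(b-1)(b-2)\chi(b),\qquad \chi(b)=b^4-2b^2-6b-2.$$

The function $\chi$ is convex on $[1,\infty)$, is negative on $[1,2]$, and satisfies $\chi(b)\ge18(b-2)-6$. The product is therefore nonnegative unless $2<b<7/3$. On that interval it is at least $-2/3$, while $0.01(2+b)(2+b^4)\ge0.72$. ∎

## Appendix B. Proof of Theorem 1

On each $V_i$ one term of $F$ vanishes, so $H\le m-1$. By (5), $H\ge1$. This settles $m=2$.

### B.1. Three sheets

Here we label the subspaces so that $\delta=\sigma_{23}$ is the *smallest* of the three sines. Then $\sigma_{12}$ and $\sigma_{13}$ are positive and at least $\delta$, and
$$|Q_2x-Q_3x|\le\delta|x|.\tag{6}$$
Choose the signs of $x_2,x_3\in V_1$ so that $x_2\cdot x_3\ge0$.

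*Case 1: $|Q_3x_2|\ge|Q_2x_2|$, or $|Q_2x_3|\ge|Q_3x_3|$.* By symmetry, assume the former. Put $x=x_2/|Q_3x_2|$, $w=Q_3x$ and $w'=Q_2x$. Then $0<|w'|\le|w|=1$. By (6), $|w-w'|\le|w'|$, that is, $2w\cdot w'\ge1$. Since $F(x)=w+\lambda w'$ with $\lambda\ge1$, we get $|F(x)|^2>2$.

*Case 2: otherwise.* The function $|Q_2x|-|Q_3x|$ changes sign along the shorter arc of unit vectors from $x_2$ to $x_3$. So $|Q_2x|=|Q_3x|=b$ at some point $x$ of the arc. The arc has length at most $\pi/2$, so (2) gives $b\ge\delta/\sqrt2$. Now (6) implies $Q_2x\cdot Q_3x\ge0$, and
$$|F(x/b)|^2=b^{-2}|Q_2x+Q_3x|^2\ge2.$$

### B.2. The case of equality for three sheets

The arrangements described in the theorem have $H=\sqrt2$, since on each $V_i$ the two remaining terms of $F$ are orthogonal.

Conversely, suppose $H=\sqrt2$. For every choice of $x_2,x_3$ we are then in Case 2, with $Q_2x\cdot Q_3x=0$. Hence $2b^2\le\delta^2$ by (6). By (2), this forces
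$$x_2\perp x_3,\qquad x=(x_2+x_3)/\sqrt2,\qquad \sigma_{12}=\sigma_{13}=\delta.$$
As $x_3$ is an eigenvector of $P_1Q_3P_1$, we have $2b^2=\delta^2+|Q_3x_2|^2$. Thus $x_2\in V_3$.

The three sines are equal, so this argument applies to every labelling. A unit vector of $V_i$ at distance $\delta$ from $V_j$ therefore lies in the third subspace $V_k$. In particular $u_1,u_2\in V_3$. Then $\nu_1\in V_3$, which gives $\delta=1$.

It follows that $E_j:=V_j^\perp\cap V_i=V_j^\perp\cap V_k$ is well defined. The spaces $E_1,E_2,E_3$ are mutually orthogonal. They have equal dimension, since $\dim E_i=d-\operatorname{rank}(P_iP_j)=\dim E_j$. Write $V_j=E_i\oplus E_k\oplus V_j'$, with $V_j'$ orthogonal to all three.

The spaces $V_j'$ have equal dimension, and all their principal angles are less than $\pi/2$. If they were not all equal, they would form an arrangement of height at most $H=\sqrt2$. By the preceding paragraph, its sines would equal $1$, a contradiction. Their common value is $E_0$.

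### B.3. Four or more sheets

Let $m\ge4$ and suppose that $H\le\sqrt2$. We derive a contradiction. Let $(V_1,V_2)$ be a widest pair. By (5),
$$\beta_3+\beta_4\le2\sqrt2-2<0.83,\tag{7}$$
so $\tau_3,\tau_4<1$. Whenever $0\le\eta\le\min(c_{1j}^2,c_{2j}^2)$, the inequalities (4) give
$$\beta_j\ge\tau_j\exp\Bigl(\frac12-\frac{\tau_j-\eta}{2\sigma^2}\Bigr),\qquad \tau_j\ge\frac{2\eta}{1+c}.\tag{8}$$
The choice $\eta=c^2$ is always allowed. Put $\gamma=0.33$, and call $V_j$ *close* to $V_i$ if $c_{ij}^2>\gamma$.

*Step 1: one of $V_3,V_4$ is close to neither $V_1$ nor $V_2$.* Otherwise $\tau_3,\tau_4>\gamma$. For $\tau\le1$ we have $(\tau-c^2)/\sigma^2\le\tau$. So (8) gives
$$\beta_j\ge\tau_je^{(1-\tau_j)/2}\ge\gamma e^{(1-\gamma)/2}>0.46,\qquad j=3,4,$$
contrary to (7). In particular, $c^2\le\gamma$.

*Step 2: neither $V_3$ nor $V_4$ is close to both.* Since $2\sigma^2>1$, the first bound in (8) increases with $\tau_j\in[0,1]$. Inserting the second bound, we get for $j=3,4$ and allowed $\eta\le\gamma$
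$$\beta_j\ge\frac{2\eta}{1+c}\exp\Bigl(\frac12-\frac{\eta}{2(1+c)^2}\Bigr)\ge\frac{2\eta}{1+c}\,e^{(1-\gamma)/2}.$$
Suppose that $V_3$, say, is close to both. Take $\eta=\gamma$ for $j=3$ and $\eta=c^2$ for $j=4$. Then
$$\beta_3+\beta_4\ge2e^{(1-\gamma)/2}\,\frac{\gamma+c^2}{1+c}\ge4e^{(1-\gamma)/2}\bigl(\sqrt{1+\gamma}-1\bigr)>0.85,$$
again contrary to (7).

*Step 3: the radial direction.* By Steps 1 and 2, after possibly exchanging $V_1$ and $V_2$, we have $\sigma_{1j}^2\ge0.67$ for $j=2,3,4$.

Choose the signs of $x_2,x_3,x_4$ to maximize the length of $y=x_2+x_3+x_4$. Then $|y-2x_j|\le|y|$, so $x_j\cdot y\ge1$. Put $x=y/|y|$ and $z_j=|Q_jx|$ for $j=2,3,4$. By (2),
$$\min z_j\ge\sqrt{0.67}/|y|,\qquad \sum z_j\ge\sqrt{0.67}\,|y|.$$

Apply (3) at $sx$, keep these three terms, and use $e^a\ge1+a$. This gives
$$H\ge\frac s2\Bigl(3\sum z_j^2-s^2\sum z_j^4\Bigr).$$
With $s^2=\sum z_j^2/\sum z_j^4$, Lemma A.2 yields
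$$H^2\ge\frac{(\sum z_j^2)^3}{\sum z_j^4}\ge2.99\cdot0.67>2.$$
This contradiction completes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $(V_1,V_2)$ be a widest pair. The bound for $d=1$ follows from (5) and Lemma A.1. In general, (4) and (5) give
$$m\le2H+\Sigma,\qquad \Sigma:=\sum_j\sigma_{1j}^2.\tag{9}$$

### C.1. The bound in terms of $m$

The function $\Phi(x)=\sum_je^{(1-|Q_jx|^2)/2}$ has gradient $-F$. Hence $\Phi(0)-\Phi(x)\le H|x|$ on $V_1$.

Take $x=\sqrt3\sum_{j\ge2}g_jx_j$, with independent standard Gaussians $g_j$. Then $\mathbb E|x|^2=3(m-1)$, and $x\cdot x_j$ has variance at least $3$ for $j\ge2$. By (2) and convexity,
$$\mathbb E\,e^{-|Q_jx|^2/2}\le(1+3\sigma_{1j}^2)^{-1/2}\le1-\sigma_{1j}^2/2.$$
So $\sqrt e\,\Sigma/2\le H\sqrt{3(m-1)}$, and (9) gives the bound.

### C.2. The bound in terms of $d$

Let $\lambda_1,\dots,\lambda_d\in[0,1]$ be the eigenvalues of $P_iQ_jP_i$ on $V_i$. Averaging (3) over $x\sim\mathcal N(0,s^2P_i)$ gives
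$$Hs\sqrt d\ge\sqrt e\sum_jG_{ij},\qquad G_{ij}=\Bigl(\sum_k\frac{s^2\lambda_k}{1+s^2\lambda_k}\Bigr)\prod_k(1+s^2\lambda_k)^{-1/2}.\tag{10}$$
Put $\Theta_{ij}=\sum_k\lambda_k=\frac12\|P_i-P_j\|_F^2$ and $\Theta=\max_{i,j}\Theta_{ij}$.

*Suppose $\Theta>9$.* Let $\Theta=\Theta_{il}$ and take $s^2=1/\Theta$. For all $j$ we have $\sqrt e\,G_{ij}\ge0.9\,\Theta_{ij}/\Theta$, and likewise with $l$ in place of $i$. The triangle inequality for the Frobenius norm gives $\Theta_{ij}+\Theta_{lj}\ge\Theta/2$. Adding (10) for $i$ and $l$, we get $2H\sqrt{d/\Theta}\ge0.45\,m$. Thus
$$H\ge0.675\,m/\sqrt d>\sqrt{4e/27}\;m/\sqrt d,$$
which is more than required.

*Suppose $\Theta\le9$.* Take $i=1$ and $s^2=1/2$. Put $\ell=\log(3/2)$ and $\Lambda=\sum_k\log(1+\lambda_k/2)$. Concavity of the logarithm gives $\ell\sigma_{1j}^2\le\Lambda\le9/2$. Since $1-e^{-a}\ge a/(3\ell)$ on $[0,\ell]$,
$$G_{1j}\ge\frac{\Lambda e^{-\Lambda/2}}{3\ell}.$$
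The right side is unimodal in $\Lambda$, so it is smallest at an endpoint. As $\frac92e^{-9/4}>\ell e^{-\ell/2}$, we conclude that
$$G_{1j}\ge\tfrac13\sqrt{2/3}\;\sigma_{1j}^2.$$
Now (10) gives $\Sigma\le H\sqrt{27d/(4e)}$, and (9) gives the bound.

### C.3. Optimality

The order of $H^*(m,d)$ follows from the two lower bounds and Section 6.2.

For the constant, take hyperplanes in $\mathbb R^{d+1}$ with independent uniform unit normals $n_j$. Then $F(x)/m$ is the empirical mean of $\phi(x\cdot n)\,n$. We have
$$\phi(x\cdot n)=\int\phi'(s)\,\mathbf 1\{x\cdot n>s\}\,ds,$$
with $\phi'$ integrable, and each coordinate of $n$ is similarly a mixture of indicators of half-spaces. Empirical measures converge almost surely, uniformly over intersections of two half-spaces [10]. Hence, almost surely as $m\to\infty$,
$$\sup_{x\in\mathbb R^{d+1}}\frac{|F(x)|}{m}\longrightarrow\frac1{\sqrt{d+1}}\sup_{s>0}\mathbb E[Z\phi(sZ)],$$
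where $Z$ is $\sqrt{d+1}$ times a coordinate of $n$.

The variable $Z$ has variance $1$. As $d\to\infty$, it converges in total variation to a standard Gaussian. Since $|\phi|\le1$, the last supremum tends to
$$\max_{s>0}\sqrt e\,s(1+s^2)^{-3/2}=\sqrt{4e/27}.$$
This matches the lower bound of C.2. ∎

## Appendix D. Proofs of Theorems 3 and 4

Let $R$ be admissible. For $x\in B_R(x_0)$ and $j\le m$, let $\hat x_j$ be any point of $\Omega_j$ nearest to $x$, and put $w_j=(x-\hat x_j)/r$. Then $\hat x_j\in B_{2R}(x_0)$, and $w_j$ is normal to $\Omega_j$ at $\hat x_j$. We need a $C^1$ version of the expansions in [1, 3].

**Lemma D.1.** *For a continuous density $p_j$, uniformly in $x\in B_R(x_0)$ as $t\to0$,*
$$(\pi t)^{-d/2}\int_{\Omega_j}K_t(x,y)\Bigl(1,\frac{x-y}{r}\Bigr)p_j(y)\,dy=p_j(\hat x_j)\,e^{-|w_j|^2/2}\,(1,w_j)+o(1).$$

*Proof.* Every ball of radius $s$ meets $\Omega_j$ in volume at most $Cs^d$. So the region $|x-y|\ge Mr$ contributes uniformly little when $M$ is large.

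It suffices to argue along subsequences of $(x,t)$. If $|w_j|\to\infty$, both sides tend to zero. Otherwise we may assume $w_j\to w$ and $\hat x_j\to x_*$. The sets $(\Omega_j-\hat x_j)/r$ converge locally, as $C^1$ graphs, to the tangent space $T$ at $x_*$, and $w\perp T$. The left side therefore tends to
$$p_j(x_*)(2\pi)^{-d/2}\int_Te^{-|w-y|^2/2}(1,w-y)\,dy=p_j(x_*)e^{-|w|^2/2}(1,w).\qquad∎$$

### D.1. Proof of Theorem 3

The sheets that miss $x_0$ contribute exponentially little. So Lemma D.1 gives, uniformly on $B_R(x_0)$,
$$U_t^{-1}\vec L_t(x)=\sum_{j=1}^m\phi(w_j)+o(1).\tag{11}$$

*Upper bound.* On $\Omega_i$ we have $w_i=0$. Hence $\limsup_th_t(R)\le m-1$ for every admissible $R$. Each $\phi(w_j)$ is a normal vector at $\hat x_j$ of length at most $1$. Letting $R\to0$ gives (1).

*Tangent spaces not all equal.* Given $\xi\in V_i$, choose points $x\in\Omega_i$ with $(x-x_0)/r\to\xi$. Then $w_j\to Q_j\xi$, so $\underline h\ge|F(\xi)|$. For flat sheets, $w_j=Q_j(x-x_0)/r$ exactly, which also gives $\overline h\le H$.

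*Tangent spaces all equal.* Let $V$ be the common tangent space and $m\ge2$. Near $x_0$, the sheets are graphs over $V$ of functions $g_j$ with $g_j(0)=0$ and $Dg_j(0)=0$. The function
$$\Delta(\xi)=\max_{i,j}|g_i(\xi)-g_j(\xi)|$$
is continuous and vanishes at $0$. It does not vanish identically near $0$, because intersections have zero volume. For fixed $s>0$, the intermediate value theorem gives $\xi_t\to0$ with $\Delta(\xi_t)=sr$.

The points $\zeta_j=g_j(\xi_t)/r$ form a set of diameter $s$. Label them so that $|\zeta_1-\zeta_2|=s$, and put $\nu=(\zeta_1-\zeta_2)/s$. Define
$$a_j=\frac{\nu\cdot(\zeta_1-\zeta_j)}s,\quad a_j'=\frac{\nu\cdot(\zeta_j-\zeta_2)}s,\quad b_j=\frac{|\zeta_1-\zeta_j|}s,\quad b_j'=\frac{|\zeta_2-\zeta_j|}s.\tag{12}$$
All four are at most $1$, and $a_j+a_j'=1$. So $a_j,a_j'\ge0$.

At the point of $\Omega_i$ above $\xi_t$ we have $w_j=\zeta_i-\zeta_j+o(1)$, since the slopes tend to zero. Take $s=1$. Test (11) against $\nu$ for $i=1$ and against $-\nu$ for $i=2$, and add. As in (5), this gives $2h_t(R)\ge m-o(1)$.

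The remaining assertions follow from Theorems 1 and 2. ∎

### D.2. Proof of Theorem 4

On $\Omega\cap B_R(x_0)$ some $w_i$ vanishes, so $(\pi t)^{-d/2}D_t$ is bounded below. By Lemma D.1,
$$\frac{\vec L_t(x)}{rD_t(x)}=\frac{\sum_jp_j(\hat x_j)e^{-|w_j|^2/2}w_j}{\sum_jp_j(\hat x_j)e^{-|w_j|^2/2}}+o(1).\tag{13}$$
This proves the claim for $m=1$. For two sheets with the same constant density, the main term has length $|w|/(1+e^{|w|^2/2})\le\kappa$. It remains to prove the lower bound. Let $s$ attain the maximum that defines $\kappa$.

*Curves whose tangents are not all equal.* As in D.1, evaluate (13) along points whose rescaled positions tend to $su_1/\sigma$ and $su_2/\sigma$. Test against $\nu_2$ and $\nu_1$, respectively. The limiting weights are
$$\omega_j=p_j(x_0)e^{-s^2b_j^2/2},\qquad \omega_j'=p_j(x_0)e^{-s^2b_j'^2/2}.$$
The larger of two fractions is at least their mediant, so
$$\liminf_{t\to0}k_t(R)\ge s\,\frac{\sum_j(\omega_ja_j+\omega_j'a_j')}{\sum_j(\omega_j+\omega_j')}.$$
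By Lemma A.1,
$$\omega_ja_j+\omega_j'a_j'\ge\min(\omega_j,\omega_j')\ge\frac{\omega_j+\omega_j'}{1+e^{s^2/2}}.$$
This gives the bound $\kappa$.

*Tangent spaces all equal.* The same computation applies, up to $o(1)$, with the quantities (12).

*Hypersurfaces with $V_1\ne V_2$.* Let $S=V_1\cap V_2$. Each $V_j$ that contains $S$ is the sum of $S$ and a line in $S^\perp$. Choose $z\in S$ outside all the other $V_j$. Translate the rescaled test points for these lines by $Mz$, and let $M\to\infty$ after $t\to0$. The terms of the other $V_j$ disappear from (13), and the case of curves applies. ∎

## Appendix E. Proof of Theorem 5

We use Bernstein's inequality in Hilbert space, a consequence of [11, Theorem 3.4]. If $Y_k$ are independent centred random vectors with $|Y_k|\le b$ and $\sum\mathbb E|Y_k|^2\le v$, then
$$\mathbb P\Bigl(\Bigl|\sum Y_k\Bigr|\ge s\Bigr)\le2\exp\Bigl(-\frac{s^2}{2v+2bs/3}\Bigr).$$

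Put $W=p(\pi t)^{d/2}$ and
$$Y(x,y)=K_t(x,y)\bigl(1,\sqrt{2e/t}\,(x-y)\bigr).$$
Then $|Y|^2\le\min(2,3K_t)$. By Lemma D.1, $D_t\le2mW$ on $B_R(x_0)$ for small $t$.

Let $0<\varepsilon\le1$. Condition on $X_i\in B_R(x_0)$, and apply the inequality to the centred vectors $Y(X_i,X_k)$, $k\ne i$, with $b=3$, $v=6nmW$ and $s=n\varepsilon W$. After a union bound over $i$, the failure probability is at most
$$2n\exp\bigl(-nW\varepsilon^2/(14m)\bigr),$$
which is summable in $n$. The term $k=i$ is negligible, since $nW\to\infty$. Hence, almost surely and uniformly over the samples in $B_R(x_0)$,
$$\frac{D_{n,t}-D_t}{W}\to0,\qquad \frac{\vec L_{n,t}-\vec L_t}{U_t}\to0.$$

By Lemma D.1, $D_t/W\ge1-o(1)$ on $\Omega\cap B_R(x_0)$. It tends to $1$ uniformly on $\Omega$ near any point of this set that lies on just one sheet. So the denominator of $T_n$ is $(1+o(1))W$. Together with (11), this gives $\limsup_nT_n\le m-1$.

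For the lower bound, choose a point of $\Omega\cap B_{R/2}(x_0)$ that attains $h_t(R/2)$ up to $\varepsilon$. The ball of radius $\varepsilon r$ around it has probability at least $C^{-1}\varepsilon^dW$. Almost surely, it therefore contains a sample for all large $n$.

The volume bound in the proof of Lemma D.1 shows that $\vec L_t/U_t$ is $(C/r)$-Lipschitz. Thus $\liminf_nT_n\ge\underline h-(C+1)\varepsilon$. Letting $\varepsilon\to0$ and applying Theorem 3 completes the proof. ∎
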